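# On the need for a penalty in silhouette-based order selection for multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Tang and Bai observed that the simplified average silhouette width overestimates the order of a heavy-tailed factor model, and corrected it with a penalty. We ask when this correction is needed. For max-linear and sum-linear models with tail index $\alpha$, the unpenalized silhouette is always consistent if $o(\sqrt n)$ of the $n$ observations are treated as extreme. For $\alpha\ne2$, it is consistent at every intermediate threshold if and only if $\alpha>2$ and the model is not a max-linear model with strictly positive coefficients. At $\alpha=2$ both behaviors occur. Our second result gives the critical size of the penalty beyond $\sqrt n$ extremes, in terms of a quantization problem for the hidden spectral measure. Third, we show that a suitable rank transformation makes the unpenalized silhouette consistent for every max-linear extreme-value copula of order at least two.

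**Keywords:** clustering, factor models, hidden regular variation, multivariate extremes, order selection, silhouettes

**2020 MSC:** Primary 62G32; Secondary 60G70, 62H30

## 1. Introduction

The dependence among the extremes of a regularly varying random vector is described by its spectral measure, the limit law of the directions of the largest observations. For max-linear and sum-linear factor models this measure has finitely many atoms [10]. Their number is called the order of the model.

When the order is known, the atoms can be recovered by clustering. Janßen and Wan [13] used spherical $k$-means, Fomichov and Ivanovs [11] introduced spherical $k$-principal-component ($k$-pc) clustering, and Avella Medina et al. [1] analyzed spectral clustering. Boulin [4] and Boulin and Bücher [5, 6] estimated the number of factors itself, also in high dimensions. Their methods use tuning thresholds and a pure variable assumption, which forces the order to be at most the dimension.

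For general discrete spectral measures, Deng, Tang and Bai [9] selected the order with the simplified average silhouette width (ASW) [12, 16]. In their experiments the ASW chose too many clusters, so they added a penalty with an exponent $t$. They proved consistency for each fixed $t\in(0,t_0)$, where $t_0$ depends on the unknown spectral measure. Their theorem does not cover $t=0$. It therefore leaves open whether the overestimation is a finite-sample effect or a true inconsistency. The spectral measure alone cannot decide this, since in the limit a surplus center has nothing to fit.

We show that either can be the case, depending on the threshold and on the marginal standardization. Our main results, Theorems 1 and 2, locate transitions at $\sqrt n$ extremes and at tail index two. Theorem 3 finds how much penalty is needed in the failing models when many more than $\sqrt n$ extremes are used. Theorem 4 replaces the penalty by a choice of margins. It needs neither known marginal distributions nor pure variables, and the order may exceed the dimension.

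Several ingredients have precedents. The local limit law of the directions around an atom was found for sum-linear models in [1, Theorem 4.1], and regimes determined by the tail index appear in the study of kernel PCA in [2]. The measure generated by two large factors is an instance of hidden regular variation [8, 14]. Blanchard et al. [3] showed that singleton clusters can make ordinary $k$-means inconsistent under infinite variance. Like them, we use differences of clustering costs to handle the boundary of square integrability. These works do not study the silhouette.

Section 2 sets up the problem. Section 3 treats the unpenalized ASW, Section 4 the critical penalty, and Section 5 unknown margins. Section 6 discusses what remains open. Throughout, $\|\cdot\|$ is the Euclidean norm, $c$ and $C$ are positive constants that may change from line to line, and "w.h.p." means with probability tending to one.

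## 2. Background

### 2.1. Heavy-tailed factor models

Let $B=(b_1,\dots,b_k)$ be a nonnegative $d\times k$ matrix with $k\ge2$. Assume that it has no zero row or column and no two proportional columns. Let $Z_1,\dots,Z_k$ be i.i.d. and positive, with $\Pr(Z_1>z)\sim z^{-\alpha}$ for some $\alpha>0$. We consider $X=f(Z)$, where
$$
f(z)=\sum_{j=1}^k z_jb_j\quad\text{(sum-linear)}\qquad\text{or}\qquad f(z)=\bigvee_{j=1}^k z_jb_j\quad\text{(max-linear)}.
$$
Let $\mathbb S$ be the nonnegative part of the unit sphere and $\Theta=X/\|X\|$. The spectral measure has atoms $a_j=b_j/\|b_j\|$ with masses $\|b_j\|^\alpha/\kappa$, where $\kappa=\sum_j\|b_j\|^\alpha$. It is unchanged by adding lighter-tailed noise; see [9, 10]. Put
$$
A=\{a_1,\dots,a_k\},\qquad \rho(w)=\min_j\|w-a_j\|,\qquad r_j=\min_{l\ne j}\|a_j-a_l\|,\qquad \Delta=\min_j r_j .
$$
Let $F_1,\dots,F_k$ partition $\mathbb S$ according to the nearest atom, with ties broken by index.

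**Definition 1.** The atom $a_j$ is *rigid* if the model is max-linear and all entries of $b_j$ are positive. Otherwise it is *diffuse*. The model is rigid if all its atoms are.

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, with directions $\Theta_i$. Let $\ell=\ell_n$ be an intermediate sequence, that is, $\ell\to\infty$ and $\ell/n\to0$. Suppressing the index $n$, write
$$
q=\ell/n,\qquad u=q^{-1/\alpha},\qquad \lambda=\ell^2/n=nu^{-2\alpha}.
$$
The extremal subsample is the multiset $W=\{\Theta_i:\|X_i\|\ge u\}$. Put $W^j=W\cap F_j$, keeping multiplicities, and $N_0=\min_j|W^j|$. Regular variation gives
$$
|W^j|/\ell\overset{P}{\to}\|b_j\|^\alpha,\qquad \sum_{w\in W}\rho(w)^2=o_P(\ell). \tag{1}
$$

### 2.2. Spherical clustering and silhouettes

The dissimilarity $D(v,w)$ is either $1-v^\top w$ ($k$-means) or $1-(v^\top w)^2$ ($k$-pc). In both cases $D(v,w)=\phi(\|v-w\|)\le1$, where $\phi$ is strictly increasing on $[0,\sqrt2]$ and
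$$
x^2/2\le\phi(x)\le x^2,\qquad |\phi(x)-\phi(y)|\le|x^2-y^2|. \tag{2}
$$
For a finite set $T\subset\mathbb S$, let $D_1(w,T)\le D_2(w,T)$ be the two smallest of the numbers $D(w,v)$, $v\in T$. Set $D_2=1$ if $|T|=1$. The cost of $T$ is $L(T)=\sum_{w\in W}D_1(w,T)$, and we write $V=L(A)$.

Fix an upper bound $M>k$. Call $m\le M$ *admissible* if $W$ has at least $m$ distinct points. For such $m$, let $T_m$ be any measurably chosen minimizer of $L$ among sets of at most $m$ points. Then $|T_m|=m$, and each center is the unique nearest center of some data point. Otherwise a smaller set would be optimal, and adding a data point outside it would lower the cost.

Let $C_1,\dots,C_m$ be the clusters of $T_m$, and put
$$
R_m=\sum_{w\in W}\frac{D_1(w,T_m)}{D_2(w,T_m)},\qquad
\Pi_m=\frac{m\min_i|C_i|}{|W|}\,\min_{v\ne v'\in T_m}D(v,v'),
$$
with $\Pi_1=1$. The penalized ASW of [9] is
$$
S_t(m)=\Pi_m^{\,t}-R_m/|W|.
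$$
Let $\hat k_t$ be an admissible maximizer of $S_t$. The unpenalized choice $\hat k=\hat k_0$ minimizes $R_m$. Consistency means that the selected order equals $k$ w.h.p.

### 2.3. Extremes away from the atoms

Define $\pi_u(G)=u^{2\alpha}\Pr(\|X\|\ge u,\ \Theta\in G)$. The expected number of points of $W$ in $G$ is then $\lambda\pi_u(G)$.

Let $f_{jl}(x,y)$ be $xb_j+yb_l$ or $xb_j\vee yb_l$, according to the model. The *hidden spectral measure* on $\mathbb S\setminus A$ is
$$
\nu(G)=\sum_{j<l}\int_0^\infty\!\!\int_0^\infty \mathbf 1\Big\{\|f_{jl}(x,y)\|\ge1,\ \frac{f_{jl}(x,y)}{\|f_{jl}(x,y)\|}\in G\Big\}\,\frac{\alpha^2\,dx\,dy}{(xy)^{\alpha+1}} .
$$
Its support is infinite, because the directions of $f_{12}$ form a curve from $a_1$ to $a_2$.

**Lemma 1.** *There are $c,C>0$ and $\bar s\in(0,1)$ such that, for all large $u$:*

(a) *$\pi_u(\rho>s)\le Cs^{-\alpha}$ for all $s>0$;*

(b) *if $a_j$ is rigid, then $\pi_u(F_j\setminus\{a_j\})\le C$;*

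(c) *if $a_j$ is diffuse, then $\pi_u(F_j\cap\{\rho>s\})\ge cs^{-\alpha}$ for $1/u\le s\le \bar s$.*

*Moreover,*

(d) *$\int g\,d\pi_u\to\int g\,d\nu$ for every continuous $g$ that vanishes near $A$.*

**Proof.** Let $Z_J$ be the largest factor and $Z'$ the second largest. In both models, $\|X\|\le CZ_J$ and $\|X-Z_Jb_J\|\le CZ'$. We use the inequality
$$
\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|. \tag{3}
$$
It shows that, on $\{\|X\|\ge u\}$,
$$
Z_J\ge cu,\qquad \|\Theta-a_J\|\le CZ'/u. \tag{4}
$$
Since $\Pr(Z_1\ge z)\le Cz^{-\alpha}$ for all $z>0$, independence gives (a).

If $a_J$ is rigid and $\Theta\ne a_J$, then $Z'\ge cZ_J$. If $\Theta\in F_j$ and $J\ne j$, then $\|\Theta-a_J\|\ge\Delta/2$. By (4), two factors exceed $cu$ in both cases, which gives (b).

For (c), there are an index $l\ne j$ and a unit vector $e\perp a_j$ such that
$$
e^\top X\ge cZ_l-C\sum_{i\ne j,l}Z_i.
$$
In the sum-linear model, take $e$ along the component of $b_l$ orthogonal to $a_j$. In the max-linear model, take a coordinate in which $b_j$ vanishes and $b_l$ does not.

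Fix $z_0$ with $\Pr(Z_1\le z_0)>0$, and then a large constant $K$. Consider the event that $Z_j\|b_j\|\in[u,2u]$, that $Z_l\in[Ksu,2Ksu]$, and that all other factors are at most $z_0$. It has probability at least $cu^{-2\alpha}s^{-\alpha}$. If $\bar s$ is small enough, then on this event $u\le\|X\|\le3u$ and
$$
s<e^\top\Theta\le\|\Theta-a_j\|\le CKs<\Delta/2 .
$$
This proves (c).

For (d), by (4) there is $\eta>0$ such that $g(\Theta)\mathbf 1\{\|X\|\ge u\}$ vanishes unless two factors exceed $\eta u$. Three factors do so with probability $O(u^{-3\alpha})$. Given $Z_j,Z_l>\eta u$, the vector $Z/u$ converges in law to a vector with independent Pareto entries on $(\eta,\infty)$ in positions $j,l$ and zeros elsewhere. By homogeneity, this limit gives no mass to $\{\|f\|=1\}$. The continuous mapping theorem and summation over $j<l$ give (d). ∎

Suppose that $\alpha<2$ or that the model is rigid. Put $\beta=\alpha$ if $\alpha<2$, and $\beta=0$ otherwise. Then
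$$
\pi_u(\rho>s)\le Cs^{-\beta},\qquad \nu(\rho>s)\le Cs^{-\beta},\qquad \beta<2. \tag{5}
$$
The proof shows that this $C$ depends on $B$ only through an upper bound on its entries and, when $\beta=0$, a lower bound.

## 3. Order selection via unpenalized silhouette

### 3.1. The results

**Theorem 1.** *The estimator $\hat k$ is consistent in each of the following cases.*

(i) *$\ell=o(\sqrt n)$.*

(ii) *$\alpha>2$ and the model is not rigid.*

(iii) *$\alpha>2$ and $X=f(Z)+\varepsilon$, where $\varepsilon$ is a nonnegative vector independent of $Z$, with $\mathrm E\|\varepsilon\|^{2\alpha}<\infty$ and $\Pr(\varepsilon\ne0)>0$.*

Noise is present only in part (iii). In (ii) and (iii) the intermediate sequence is arbitrary.

**Theorem 2.** *Suppose that $\alpha<2$ or that the model is rigid. If $\ell^2/n$ converges to a limit in $(0,\infty)$, then $\liminf_n\Pr(\hat k>k)>0$.*

**Corollary 1.** *Let $\alpha\ne2$. Then $\hat k$ is consistent for every intermediate sequence if and only if $\alpha>2$ and the model is not rigid.*

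At the boundary, the positions of the atoms matter. Let $\mathcal K$ be the closed convex cone generated by the range of $f$.

**Proposition 1.** *Let $\alpha=2$ and let the model be non-rigid.*

(i) *If every $w\in\mathcal K\cap\mathbb S$ satisfies $\|w-a_j\|<r_j$ for some diffuse atom $a_j$, then $\hat k$ is consistent for every intermediate sequence.*

(ii) *If some $w\in\operatorname{supp}\nu$ satisfies $\|w-a_j\|>r_j$ for all $j$, then $\liminf_n\Pr(\hat k>k)>0$ whenever $\ell^2/n$ converges to a sufficiently small positive limit.*

Part (i) covers $B=I_d$ and all sum-linear models with $k=2$. Part (ii) covers bivariate models with two well-separated pairs of close atoms.

**Remark 1.** The number of observations with two factors of order $u$ is of order $\lambda=\ell^2/n$, which explains the role of $\sqrt n$. The rescaled dissimilarity to a diffuse atom has tail index $\alpha/2$, which explains the role of two. For $\alpha>2$, a surplus center splits a cluster, and the ASW detects this. For $\alpha<2$, it can instead capture an observation with two large factors, and the ASW may reward this.

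**Remark 2.** All simulations in [9] use $\alpha=1$ and at least $\sqrt n$ extremes. Taking coordinatewise cube roots turns a max-linear model with $\alpha=1$ into one with $\alpha=3$, with the same order and the same zero entries. Three of the four designs in [9] have zero entries, so Theorem 1(ii) applies to them after this transformation. The fourth is rigid, and Theorem 1(iii) applies once a positive constant is also added.

### 3.2. Proofs

#### 3.2.1. Some deterministic estimates

Here $W$ is any finite multiset with $N_0>0$. The first lemma rules out small orders and places a center near each atom.

**Lemma 2.** *Let $m$ be admissible and put $\delta=(8V/N_0)^{1/2}$.*

(a) *If $m<k$, then $R_m\ge N_0\Delta^2/16-V$.*

(b) *If $m\ge k$, then every atom is within $\delta$ of $T_m$. If $v\in T_m$ is a nearest center of $w$, then $\rho(v)\le2\rho(w)+\delta$.*

(c) *If $m\ge2$ and the centers are pairwise at least $\gamma$ apart, then $R_m\le8L(T_m)/\gamma^2$. In particular, $R_k\le32V/\Delta^2$ when $\delta\le\Delta/4$.*

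**Proof.** For $w\in W^j$, (2) gives $\operatorname{dist}(a_j,T_m)^2\le4D_1(w,A)+4D_1(w,T_m)$. Summing over $W^j$,
$$
N_0\operatorname{dist}(a_j,T_m)^2\le4V+4L(T_m).
$$
If $m<k$, some atom is at distance at least $\Delta/2$ from $T_m$. Since $R_m\ge L(T_m)$, (a) follows. If $m\ge k$, then $L(T_m)\le V$, which gives the first claim in (b). The second follows from $\|w-v\|\le\rho(w)+\delta$. For (c), note that $D_2\ge\gamma^2/8$ everywhere. ∎

By (1), $\delta=o_P(1)$, and w.h.p.
$$
R_k\le CV,\qquad R_m>R_k\quad\text{for all }m<k. \tag{6}
$$
It remains to compare $k$ with larger orders. The next two lemmas bound the benefit of an additional center from below and from above.

**Lemma 3.** *Let $\mu$ be a measure on $\mathbb S$. Suppose that $M+1$ balls of radius $r$, with centers more than $12r$ apart, each have mass at least $p>0$. If $|T|\le M$, then $D_1(\cdot,T)\ge12r^2$ on one of the balls. Adding a point of that ball to $T$ lowers $\int D_1(w,T)\,\mu(dw)$, if finite, by at least $8r^2p$.*

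**Proof.** One of the concentric balls of radius $6r$ misses $T$. On the corresponding small ball, (2) gives $D_1\ge25r^2/2$ before the addition and $D_1\le4r^2$ after it. ∎

**Lemma 4.** *For all $v,w\in\mathbb S$,*
$$
\big(D_1(w,A)-D(w,v)\big)_+\le2\rho(v)\rho(w)\,\mathbf 1\{\rho(w)>\rho(v)/2\}. \tag{7}
$$
*For a finite multiset $W'$, put $\Gamma(W')=\sup_{s>0}s^2\,\#\{w\in W':\rho(w)>s\}$. If $|T|\le M$, then*
$$
\sum_{w\in W'}D_1(w,T)\ge\sum_{w\in W'}D_1(w,A)-8M\,\Gamma(W'). \tag{8}
$$

**Proof.** If the left side of (7) is positive, then $\|w-v\|<\rho(w)$, and hence $\rho(v)<2\rho(w)$. By (2), the left side is then at most $\rho(w)^2-\|w-v\|^2\le2\rho(v)\rho(w)$.

Integration of the tail counts gives $\sum_{W'}\rho\,\mathbf 1\{\rho>s/2\}\le4\Gamma(W')/s$. So for each $v$, the sum of (7) over $W'$ is at most $8\Gamma(W')$. Summing over $v\in T$ gives (8). ∎

#### 3.2.2. Proof of Theorem 1(ii) and (iii)

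We first give a criterion for general random multisets $W$, which is used again in Section 5. Let $h=h_n\to0$.

Call $a_j$ *tight* if $\sum_{W^j}\rho^2=o_P(\ell h^2)$. Call it *spread* if there are distinct $y_0,\dots,y_M\in\mathbb R^d$ with the following property: for each $r>0$ there is $c>0$ such that, w.h.p., each ball with center $a_j+hy_i$ and radius $rh$ contains at least $c\ell$ points of $W$.

**Lemma 5.** *The estimator $\hat k$ is consistent under the following conditions.*

(H1) *W.h.p., $|W|\le C\ell$ and $N_0\ge c\ell$.*

(H2) *For each $\eta>0$, $\ \lim_{K\to\infty}\limsup_n\Pr\big(\sum_W\rho^2\mathbf 1\{\rho>Kh\}>\eta\ell h^2\big)=0$.*

(H3) *Every atom is tight or spread, and at least one is spread.*

**Proof.** By (H1) and (H2), $V=O_P(\ell h^2)$ and $\delta=O_P(h)$, so (6) holds. Fix $k<m\le M$. By (H3) and Lemma 3, there is $g>0$ such that, w.h.p., the cost of every set of at most $M$ points can be lowered by $g\ell h^2$ by adding one point. Optimality of $T_m$ then gives
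$$
L(T)\ge L(T_m)+g\ell h^2\qquad\text{for all }T\text{ with }|T|<m. \tag{9}
$$

Suppose that $\delta\le Kh$ and that some $v\in T_m$ has $\rho(v)>3Kh$. By Lemma 2(b), every point served by $v$ has $\rho>Kh$, and every atom is within $\delta$ of $T_m\setminus\{v\}$. Deleting $v$ therefore raises the cost by at most $4\sum_W\rho^2\mathbf 1\{\rho>Kh\}$. Comparing with (9) and using (H2), we obtain
$$
\max_{v\in T_m}\rho(v)=O_P(h).
$$

Since $m>k$, at least two centers lie within $O_P(h)$ of the same atom $a_j$. Suppose that $a_j$ is tight, and replace all centers near it by $a_j$ itself. W.h.p. the cost rises by at most
$$
\sum_{W^j}\rho^2+\#\{w\in W:\rho(w)\ge\Delta/4\}=o_P(\ell h^2),
$$
where the count is controlled by (H2). This contradicts (9), so w.h.p. $a_j$ is spread.

By Lemma 3, one of the balls at $a_j$ contains at least $c\ell$ points with $D_1\ge ch^2$. Uniformly over these points, $D_2=O_P(h^2)$. Thus $\ell/R_m=O_P(1)$, whereas $R_k=O_P(\ell h^2)$. ∎

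We now verify the conditions with $h=1/u$, taking $\varepsilon=0$ in case (ii). Condition (H1) follows from (1).

Lemma 1(a) remains valid with noise. Indeed, $\Pr(\|\varepsilon\|>u/2)\le Cu^{-2\alpha}$, and off this event (4) holds with $Z'+\|\varepsilon\|$ in place of $Z'$. Consequently,
$$
\Pr\big(u\rho(\Theta)>y\ \big|\ \|X\|\ge u\big)\le Cy^{-\alpha}.
$$
As $\alpha>2$, the variables $u^2\rho(\Theta)^2$ are uniformly integrable under these conditional laws. Markov's inequality gives (H2).

For (H3), define $\xi_j=\varepsilon+\sum_{l\ne j}Z_lb_l$ in the sum-linear model. In the max-linear model, define $\xi_j$ to have $i$th coordinate
$$
\varepsilon_i+\mathbf 1\{b_{ij}=0\}\max_{l\ne j}b_{il}Z_l .
$$
Let $\xi_j^\perp$ be the component of $\xi_j$ orthogonal to $a_j$.

Up to probability $O(u^{-2\alpha})$, the event $\{\|X\|\ge u,\Theta\in F_j\}$ implies $Z_j>\eta u$, for a small fixed $\eta$. Given $Z_j>\eta u$, the variable $Z_j/u$ is independent of $\xi_j$ and asymptotically Pareto, and $X=Z_jb_j+\xi_j$ w.h.p. Hence
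$$
\frac{\|X\|}{u}=\frac{Z_j\|b_j\|}{u}+o_P(1),\qquad u(\Theta-a_j)=\frac{u\,\xi_j^\perp}{Z_j\|b_j\|}+o_P(1).
$$
So, given $\|X\|\ge u$ and $\Theta\in F_j$, the vector $u(\Theta-a_j)$ converges in law to $\xi_j^\perp/\zeta$, where $\zeta$ is an independent standard $\alpha$-Pareto variable. This extends the limit in [1, Theorem 4.1].

If $\xi_j^\perp=0$ almost surely, uniform integrability shows that $a_j$ is tight. Otherwise the limit law has infinite support, and the law of large numbers for binomial counts shows that $a_j$ is spread.

At least one atom is of the second kind:

- In the sum-linear model, $\xi_j^\perp=0$ almost surely would force $\Theta=a_j$ almost surely, contrary to $k\ge2$.
- In the max-linear model with $b_{ij}=0$, the $i$th coordinate of $\xi_j^\perp$ is positive.
- In a rigid model with noise, $\xi_1=\xi_2=\varepsilon$, and a nonzero vector cannot be parallel to both $a_1$ and $a_2$.

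Thus (H3) holds, and Lemma 5 applies. ∎

#### 3.2.3. Proof of Theorem 1(i) and Proposition 1(i)

At $\alpha=2$, the cost is spread over many scales, and finitely many centers cannot change it to first order. The comparison is then decided by the denominators $D_2$.

**Lemma 6.** *Let $\alpha=2$ and let the model be non-rigid. Suppose there is $\gamma>0$ such that, w.h.p., for every admissible $m>k$, some diffuse atom $a_j$ has two centers of $T_m$ within distance $r_j-\gamma$. Then $\hat k$ is consistent.*

**Proof.** Put $s_*=\min(\lambda^{1/2},1)$ and $\omega=\lambda\log(us_*)$. Since $us_*=\min(\ell^{1/2},u)\to\infty$, we have $\lambda=o(\omega)$.

By Lemma 1(a), for $K\ge2$, the probability that some point of $W$ has $\rho>Ks_*$ is at most $C/K^2$. Also, since $\ell u^{-2}=\lambda$,
$$
\mathrm E\sum_W\min(\rho,Ks_*)^2\le C\lambda+C\lambda\int_{1/u}^{Ks_*}\frac{ds}{s}.
$$
Thus $V=O_P(\omega)$.

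Put $V_j=\sum_{W^j}D(w,a_j)$. For diffuse $a_j$, the sum $\sum_{W^j}\min(\rho,s_*)^2$ has mean at least $c\omega$ by Lemma 1(c). Its variance is at most $C\lambda s_*^2\le C\lambda^2$ by Lemma 1(a). Hence $V_j\ge c\omega$ w.h.p.

Daniels' inequality [7] states that, for i.i.d. real variables $\zeta_1,\dots,\zeta_n$ and $K\ge1$,
$$
\Pr\big(\#\{i:\zeta_i>s\}>Kn\Pr(\zeta_1>s)\text{ for some }s\big)\le1/K .
$$
Applied to $\rho(\Theta_i)\mathbf 1\{\|X_i\|\ge u\}$, together with Lemma 1(a), it yields
$$
\Pr(\Gamma(W)>x)\le C\lambda/x,\qquad x>0. \tag{10}
$$

Fix a small $\epsilon>0$. Only $O_P(\lambda)$ points have $\rho>\epsilon$. For $m\ge k$, let $L_{j,m}$ be the sum of $D_1(w,T_m)$ over the points within $\epsilon$ of $a_j$. By (8) and (10), $L_{j,m}\ge V_j-O_P(\lambda)$. Since $\sum_jL_{j,m}\le V=\sum_jV_j$, in fact
$$
L_{j,m}=V_j+O_P(\lambda).
$$

On the points within $\epsilon$ of $a_j$, Lemma 2(b) gives, w.h.p.,
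$$
D_2(w,T_k)\ge\phi(r_j)-C\epsilon,\qquad D_2(w,T_m)\le\phi(r_j)+C\epsilon .
$$
For $m>k$ and the atom in the hypothesis, the second bound improves to $\phi(r_j-\gamma)+C\epsilon$. Therefore
$$
R_m-R_k\ge c\omega-C\epsilon V-O_P(\lambda),
$$
with $c$ and $C$ independent of $\epsilon$. Divide by $\omega$, let $n\to\infty$, and then let $\epsilon\to0$. This gives $\Pr(m\text{ admissible},\ R_m\le R_k)\to0$. ∎

**Proof of Proposition 1(i).** Every center $v$ lies in $\mathcal K$. Otherwise its projection $v'$ onto $\mathcal K$ would satisfy $\|v'\|<1$ and $w^\top v'\ge w^\top v$ for all $w\in W$. A point whose unique nearest center is $v$ has $w^\top v>0$, so replacing $v$ by $v'/\|v'\|$ would strictly lower the cost.

By compactness, the covering assumption still holds with radii $r_j-\gamma$, for some $\gamma\in(0,\Delta)$. For $m>k$, choose one center within $\delta$ of each atom. Any remaining center is within $r_j-\gamma$ of a diffuse atom $a_j$. Lemma 6 applies. ∎

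**Proof of Theorem 1(i).** Now $\lambda\to0$. By Lemma 1(b), w.h.p. $W^j$ consists of copies of $a_j$ for every rigid atom. In a rigid model no $m>k$ is then admissible, and (6) finishes the proof. In view of part (ii), we may assume that the model is non-rigid and that $\alpha\le2$.

By Lemma 1(a), $\rho_*:=\max_W\rho=O_P(\lambda^{1/\alpha})$. W.h.p. $\delta\le C\rho_*$, so by Lemma 2(b) every center is within $C\rho_*$ of $A$. For admissible $m>k$, two centers lie within $C\rho_*$ of the same atom $a_j$. Each is the unique nearest center of a point of $W^j$. Thus $W^j$ contains two distinct points, and w.h.p. $a_j$ is diffuse. If $\alpha=2$, Lemma 6 applies.

Let $\alpha<2$. Then $\mathrm EV\le C\lambda$, so $R_k=o_P(1)$. By Lemma 1(a) and (c), there is $K\ge2$ such that every diffuse atom satisfies
$$
\pi_u(F_j\cap\{s<\rho\le Ks\})\ge cs^{-\alpha},\qquad 1/u\le s\le\bar s .
$$
Apply this with $s=\eta\lambda^{1/\alpha}(2K)^i$, $i=0,\dots,M$, for a fixed $\eta>0$. These values are eventually in range, because $\lambda\to0$ and $u\lambda^{1/\alpha}=\ell^{1/\alpha}\to\infty$.

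With probability at least $1-C\exp(-c\eta^{-\alpha})$, all these shells are occupied for every diffuse atom. Then $W^j$ contains $M+1$ points at mutual distances at least $\eta\lambda^{1/\alpha}$. One of them is at distance at least $\eta\lambda^{1/\alpha}/2$ from $T_m$, and it has $D_2\le C\rho_*^2$. Hence
$$
R_m\ge c\eta^2\lambda^{2/\alpha}/\rho_*^2 .
$$
As $\eta$ is arbitrary, $1/R_m=O_P(1)$. So $R_m>R_k$ w.h.p. ∎

#### 3.2.4. Proof of Theorem 2 and Proposition 1(ii)

**Proof of Theorem 2.** Choose an open set $U$ with $\nu(U)>0$ and a number $r\in(0,\Delta)$ such that $\rho\ge r$ on $U$. Fix a small $\eta<r^2$.

Let $G_i$ be the event that $\|X_i\|\ge u$, that $\Theta_i\in U$, and that the extremal subsample $W'$ of the other observations satisfies $\sum_{W'}\rho^2\le\eta$. These events are disjoint, so
$$
\Pr\Big(\bigcup_iG_i\Big)=\lambda\,\pi_u(U)\,\Pr\Big(\sum_{W'}\rho^2\le\eta\Big). \tag{11}
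$$
By Lemma 1(d), $\lambda\pi_u(U)$ is bounded away from zero. By (5), for fixed $\epsilon$, so is the probability that $W'$ has no point with $\rho>\epsilon$. Given that event, the mean of $\sum_{W'}\rho^2$ is eventually at most $C\epsilon^{2-\beta}$, which is below $\eta/2$ for small $\epsilon$. Thus (11) is bounded away from zero.

On $G_i$, put $w_0=\Theta_i$. Then $L(T_{k+1})\le L(A\cup\{w_0\})\le\eta$, so one center lies within $\sqrt{2\eta}$ of $w_0$. The other $k$ centers lie within $\delta=o_P(1)$ of the atoms. Outside an event of vanishing probability, the centers are therefore at least $r/2$ apart, and
$$
R_{k+1}\le32\eta/r^2,\qquad R_k\ge D_1(w_0,T_k)\ge r^2/8 .
$$
For small $\eta$ this gives $R_{k+1}<R_k$. Together with (6), it implies $\hat k>k$. ∎

**Proof of Proposition 1(ii).** Choose $\gamma>0$ and an open $U$ with $\nu(U)>0$ such that $\|w-a_j\|\ge r_j+\gamma$ for all $w\in U$ and all $j$. Define $G_i$ as above, but with the requirement $\Gamma(W')\le\eta$. This requirement implies $\rho\le\sqrt\eta$ on $W'$.

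Fix $\eta$ small in terms of $\gamma$, $\Delta$ and $M$. By (10) and the analogue of (11), $\Pr(\bigcup_iG_i)$ is bounded away from zero if $\lim\lambda$ is small enough. We work on this event, discarding a part of vanishing probability.

Since $L(T_{k+1})\le\sum_{W'}D_1(w,A)$, inequality (8) gives $D_1(w_0,T_{k+1})\le8M\eta$. The clusters of $T_{k+1}$ are therefore $\{w_0\}$, with center $w_0$, and the multisets $W'\cap F_j$. The clusters of $T_k$ are the same multisets, with $w_0$ added to one of them.

An optimal center is the normalized sum of its cluster for $k$-means, and the leading eigenvector of $\sum ww^\top$ for $k$-pc. For $W'\cap F_j$, the norm of the sum and the leading eigenvalue gap are both at least $c\ell$. A perturbation of norm one moves a leading eigenvector by at most a constant divided by the gap [17]. Together with (3), this shows that corresponding centers of $T_k$ and $T_{k+1}$ differ by at most $C/\ell$.

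For $w\in W'$, the choice of $U$ ensures that $w_0$ is not one of the two nearest centers. By (2), the two ratios $D_1/D_2$ at $w$ then differ by at most $C(\rho(w)+\delta)/\ell$. By the Cauchy–Schwarz inequality, these differences sum to at most $C\sqrt{V/\ell}=o_P(1)$. Hence
$$
R_k-R_{k+1}\ge D_1(w_0,T_k)-o_P(1)\ge c-o_P(1),
$$
and (6) gives $\hat k>k$. ∎

## 4. The critical penalty beyond $\sqrt n$ extremes

In this section, $\alpha<2$ or the model is rigid. For finite $T\supset A$, put
$$
\mathcal L(T)=\int D_1(w,T)\,\nu(dw),\qquad \sigma(T)=\int\frac{D_1(w,T)}{D_2(w,T)}\,\nu(dw).
$$
Both are finite by (5). Let $\mathcal T_m$ be the family of minimizers of $\mathcal L$ among sets $T\supset A$ with $|T|\le m$. The proof below shows that it is nonempty. Define
$$
\tau_-=\max_{k<m\le M}\ \inf_{T\in\mathcal T_m}\frac{\sigma(A)-\sigma(T)}{\kappa},\qquad
\tau_+=\max_{k<m\le M}\ \sup_{T\in\mathcal T_m}\frac{\sigma(A)-\sigma(T)}{\kappa}.
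$$
These coincide when the minimizers are unique up to isometries preserving $A$ and $\nu$.

**Theorem 3.** *Suppose that $\ell^2/n\to\infty$. Let $t=t_n\ge0$ satisfy $t\to0$ and*
$$
t\,\frac n\ell\log\frac n\ell\to\tau\in[0,\infty].
$$
*If $\tau>\tau_+$, then $\hat k_t=k$ w.h.p. If $\tau<\tau_-$, then $\hat k_t>k$ w.h.p.*

The case $t=0$ corresponds to $\tau=0$. Since $\tau_+<\infty$, the choice $t=\ell/n$ is always sufficient in this regime.

**Proof.** We adapt the compactness argument for $k$-means [15]. Put $\mu_n=\lambda^{-1}\sum_{w\in W}\delta_w$, where $\delta_w$ is the unit mass at $w$. For continuous $g$, the mean of $\int g\rho^2\,d\mu_n$ tends to $\int g\rho^2\,d\nu$, by Lemma 1(d) and (5). Its variance is $O(1/\lambda)$. Thus $\rho^2\mu_n\to\rho^2\nu$ weakly in probability.

By the subsequence criterion, we may assume that this convergence and (1) hold almost surely, and fix such an outcome. Every $m\le M$ is eventually admissible. It suffices to prove the conclusions along any further subsequence on which the centers converge. Let $T$ be the limit of $T_m$, for $m\ge k$. Since $\delta\to0$, Lemma 2(b) gives $T\supset A$.

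For any $T'\supset A$ with $|T'|\le m$, the function $D_1(\cdot,T')/\rho^2$ is bounded and continuous off $A$. Therefore
$$
\limsup L(T_m)/\lambda\le\lim L(T')/\lambda=\mathcal L(T').
$$
Let $\chi_\epsilon$ be continuous with values in $[0,1]$, equal to zero on $\{\rho\le\epsilon\}$ and to one on $\{\rho\ge2\epsilon\}$. Uniform convergence of the integrands gives
$$
\int\chi_\epsilon D_1(\cdot,T_m)\,d\mu_n\to\int\chi_\epsilon D_1(\cdot,T)\,d\nu .
$$
Letting $\epsilon\to0$ shows that $\liminf L(T_m)/\lambda\ge\mathcal L(T)$. Hence $T\in\mathcal T_m$ and $L(T_m)/\lambda\to\mathcal L(T)$. By subtraction,
$$
\lim_{\epsilon\to0}\lim_n\int(1-\chi_\epsilon)D_1(\cdot,T_m)\,d\mu_n=0. \tag{12}
$$

Since $\nu$ has infinite support, no set of fewer than $m$ points minimizes $\mathcal L$. So $|T|=m$, and $D_2(\cdot,T_m)$ is bounded away from zero. Using the same cutoff and (12), we get
$$
R_m/\lambda\to\sigma(T).
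$$

For the same reason, each $v\in T\setminus A$ is the unique nearest center on an open set of positive $\nu$-mass. The corresponding cluster stays away from $A$, so its size is of exact order $\lambda$. The clusters at the atoms have sizes of order $\ell$. Consequently $\log\Pi_k=O(1)$, while $\log\Pi_m=\log q+O(1)$ for $m>k$. It follows that
$$
\frac{\Pi_k^{\,t}-\Pi_m^{\,t}}{q}=(1+o(1))\,\frac{1-\exp\{-t(\log(1/q)+O(1))\}}{q}\to\tau .
$$
Since $q|W|\sim\kappa\lambda$, we conclude that
$$
\frac{S_t(k)-S_t(m)}{q}\to\tau-\frac{\sigma(A)-\sigma(T)}{\kappa},\qquad k<m\le M .
$$
Finally, $S_t(k)\to1$, and $S_t(m)\le1-c$ for $m<k$ by Lemma 2(a). Both assertions follow. ∎

The critical constants can have either sign. The next result gives open sets of models on which the unpenalized ASW fails with probability tending to one.

**Proposition 2.** *Let $B_0$ be a nonnegative matrix with no zero row or column. Suppose that its columns are not all proportional, but that each is proportional to another one. Assume that $\alpha<2$, or that the model is max-linear and $B_0$ has positive entries. Then $\tau_->0$ for every $B$ as in Section 2.1 that is sufficiently close to $B_0$.*

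**Proof.** All constants below, including the one in (5), are uniform for $B$ near $B_0$.

Take two nonproportional columns of $B_0$. On the curve of directions that they generate, choose $M+1$ distinct points that are not column directions. By continuity of $f_{jl}(x,y)$ in $(B,x,y)$, small fixed balls around these points have $\nu$-mass bounded below. By Lemma 3 and optimality, there is $g>0$ such that
$$
\mathcal L(T\setminus\{v\})-\mathcal L(T)\ge g\qquad\text{for }T\in\mathcal T_m,\ v\in T\setminus A,\ k<m\le M. \tag{13}
$$
Fix $p\in(\max(\beta,1),2)$. By (7) and (5), the left side of (13) is at most
$$
C\rho(v)^{2-p}\int\rho^p\,d\nu\le C\rho(v)^{2-p}.
$$
Hence $\rho(v)\ge3\epsilon$ for a fixed $\epsilon>0$.

Put $\bar r=\max_jr_j$, which tends to zero as $B\to B_0$, and assume $\bar r<\epsilon$. If $\rho(w)\le\epsilon$, the two nearest points of $T$ are atoms. The integrands of $\sigma(A)$ and $\sigma(T)$ then agree. If $\rho(w)>\epsilon$, then
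$$
1-\frac{D_1(w,A)}{D_2(w,A)}\le C\bar r,\qquad 1-\frac{D_1(w,T)}{D_2(w,T)}\ge D_2(w,T)-D_1(w,T).
$$
The set of points nearest to a given $v\in T\setminus A$ lies in $\{\rho>\epsilon\}$. The integral of $D_2-D_1$ over this set equals the left side of (13). Thus $\sigma(A)-\sigma(T)\ge g-C\bar r$, which is at least $g/2$ for $B$ close to $B_0$. ∎

In the other direction, consistency can be lost at $\sqrt n$ and then return.

**Proposition 3.** *Let $X=(Z_1,Z_2)$ with $\alpha=1$, and use $k$-pc clustering. Then $\hat k$ is consistent if and only if $\ell^2/n$ has no limit point in $(0,\infty)$.*

**Proof.** In the angular coordinate $\theta\in[0,\pi/2]$, we have $D=\sin^2(\theta-\theta')$ and $\nu(d\theta)=d\theta/(2\sin^2\theta\cos^2\theta)$. Therefore
$$
\sigma(A)=\int_0^{\pi/4}\frac{d\theta}{\cos^4\theta}=\frac43 .
$$
Let $T\supsetneq A$. Let $\theta_1$ and $\theta_2$ be the angles from the two atoms to their nearest other centers, so that $\theta_1+\theta_2\le\pi/2$. The points nearest to $a_j$ contribute at least
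$$
\int_0^{\theta_j/2}\frac{d\theta}{2\sin^2(\theta_j-\theta)}=\frac1{2\sin\theta_j}
$$
to $\sigma(T)$. Since $1/\sin$ is convex and decreasing on $(0,\pi/2]$, we get $\sigma(T)\ge\sqrt2>4/3$. Hence $\tau_+<0$. Now apply Theorems 1(i), 2 and 3 along subsequences on which $\ell^2/n$ converges in $[0,\infty]$. ∎

## 5. Order selection with unknown margins

When the margins are estimated by ranks, their standardized form is chosen by the analyst. Theorem 1(iii) suggests a shifted Fréchet distribution with index above two.

Let $Y_1,\dots,Y_n$ be i.i.d. with continuous marginal distribution functions $H_1,\dots,H_d$. Suppose that their copula is that of a max-linear model of order $k\ge2$ with Fréchet factors. Equivalently, it is an extreme-value copula whose spectral measure has $k$ atoms. Choose any $\alpha>2$ and put
$$
\widehat X_{ij}=1+\Big(-\log\frac{\operatorname{rank}(Y_{ij})}{n+1}\Big)^{-1/\alpha},
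$$
where ranks are computed within each coordinate $j$.

**Theorem 4.** *Let $\ell$ be an intermediate sequence with $\ell^{\alpha+2}/(n^2\log^\alpha n)\to\infty$. Then the unpenalized estimator $\hat k$ computed from $\widehat X_1,\dots,\widehat X_n$ is consistent.*

Every $\alpha>2$ thus covers all intermediate sequences with $\ell\ge c\sqrt n$. For any given $\gamma>0$, a large enough $\alpha$ covers all those with $\ell\ge n^\gamma$.

**Proof.** Put $X_{ij}=1+(-\log H_j(Y_{ij}))^{-1/\alpha}$. This is a model as in Theorem 1(iii), of order $k$, with $\varepsilon=(1,\dots,1)$. We transfer (H1)–(H3), with $h=1/u$, from $X$ to $\widehat X$.

For fixed $x>0$, the number of values exceeding $xu$ in one coordinate is $(1+o_P(1))\ell x^{-\alpha}$, both for $X$ and for $\widehat X$. The two samples are ordered in the same way in each coordinate. So w.h.p. a value of at least $2xu$ in either sample corresponds to a value of at least $xu$ in the other. With $K_0=2\sqrt d$, it follows that w.h.p.
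$$
\{i:\|X_i\|\ge K_0u\}\subset\{i:\|\widehat X_i\|\ge u\}\subset I:=\{i:\|X_i\|\ge u/K_0\}. \tag{14}
$$

Let $\widehat\Theta_i=\widehat X_i/\|\widehat X_i\|$ and $e_i=\|\widehat\Theta_i-\Theta_i\|$. We claim that
$$
\sum_{i\in I}e_i^2=o_P(\ell u^{-2}). \tag{15}
$$
By (3), it suffices to bound $\sum_{i\in I}(\widehat X_{ij}-X_{ij})^2/\|X_i\|^2$ for each $j$.

In coordinate $j$, the $r$th largest values of the two samples are $1+E_{(r)}^{-1/\alpha}$ and $1+m_r^{-1/\alpha}$. Here $E_{(r)}$ is the $r$th smallest of $n$ standard exponential variables, and
$$
m_r=-\log\Big(1-\frac r{n+1}\Big)=\sum_{i=1}^r\log\Big(1+\frac1{n-i+1}\Big).
$$
For this pair of values, $|\widehat X_{ij}-X_{ij}|/X_{ij}\le|E_{(r)}/m_r-1|$.

By Rényi's representation, $E_{(r)}$ is a sum of independent exponential variables with means $1/(n-i+1)$, $i\le r$. For $r\le n/2$, its variance is at most $4r/n^2$, and its mean differs from $m_r$ by at most $2r/n^2$. Since $m_r\ge r/(n+1)$, we get $\mathrm E(E_{(r)}/m_r-1)^2\le C/r$. These entries contribute $O_P(\log n)$, which is $o_P(\ell u^{-2})$ by the assumption on $\ell$.

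For $r>n/2$, the differences $\widehat X_{ij}-X_{ij}$ are uniformly $o_P(1)$. This follows from the Glivenko–Cantelli theorem and the uniform continuity of $p\mapsto(-\log p)^{-1/\alpha}$ on $(0,3/4]$. As $|I|=O_P(\ell)$, these entries contribute $o_P(\ell u^{-2})$. This proves (15).

By Section 3.2.2, the $X$-subsamples at the two thresholds in (14) satisfy (H1)–(H3), with the same tight and spread atoms. By (15), for each fixed $r>0$, only $o_P(\ell)$ directions move by more than $rh$. Hence (H1) and the spread property pass to $\widehat X$.

Next, $\rho(\widehat\Theta_i)\le2\max\{\rho(\Theta_i),e_i\}$, so
$$
\rho(\widehat\Theta_i)^2\,\mathbf 1\{\rho(\widehat\Theta_i)>2Kh\}\le4\rho(\Theta_i)^2\,\mathbf 1\{\rho(\Theta_i)>Kh\}+4e_i^2 .
$$
Together with (15), this gives (H2).

Finally, if $\widehat\Theta_i$ and $\Theta_i$ lie in different cells, then $\max\{\rho(\Theta_i),e_i\}\ge\Delta/4$. By (H2) and (15), there are $o_P(\ell h^2)$ such indices in $I$. Tight atoms therefore remain tight, and Lemma 5 applies. ∎

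## 6. Summary and Discussion

The overestimation reported in [9] has an asymptotic counterpart: with $\alpha<2$ and about $\sqrt n$ extremes, the unpenalized ASW is inconsistent in every model of Section 2.1. The cause is a small number of observations in which two factors are large. The inconsistency disappears with $o(\sqrt n)$ extremes. With many more than $\sqrt n$ extremes, the critical penalty exponent, when one is needed, has order $(\ell/n)/\log(n/\ell)$. For max-linear copulas, a change of margins can replace the penalty.

Some cases are not settled. At $\alpha=2$, the two conditions of Proposition 1 do not cover all non-rigid models. Theorem 3 does not decide the range $\tau_-\le\tau\le\tau_+$, and we do not know whether the lower bound on $\ell$ in Theorem 4 is necessary. All results concern exact minimizers of the clustering cost, with $d$ and $M$ fixed. They are asymptotic, and we have not compared the rank-based rule with the penalized ASW in finite samples.
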